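\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\brh}{\hat{\bm{r}}}
\newcommand{\bsh}{\hat{\bm{s}}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Transport: Subsampling for Exact Solvers at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sommerfeld, Schrieber, Zemel and Munk approximate the Wasserstein distance between measures on $N$ points of $\RR^D$ by running an exact solver on i.i.d.\ subsamples of size $S$. With such subsamples, the worst-case error in the cost $W_p^p$ is at least of order $S^{-1/2}$. We show that a subsample stratified along a Hilbert curve, which is computed in near-linear time, has error $\mathcal O(S^{-\min(p,2)/D})$. The bound holds for all $D$, all $p\ge1$ and all measures on a bounded set. It involves neither $N$ nor a logarithm, and it is uniform in the second measure. No measure with $S$ atoms has a better uniform rate. For $W_2^2$ the error drops from $S^{-1/2}$ to $S^{-1}$ in the plane and to $S^{-2/3}$ in dimension three. As a consequence, $W_2^2$ between arbitrary distributions on the unit square can be estimated from samples to accuracy $\epsilon$ in time $\epsilon^{-2-o(1)}$, and the exponent $2$ is optimal.
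\end{abstract}

\section{Introduction}

Wasserstein distances compare probability measures through the cost of moving one onto the other \citep{villani}. Many of their applications concern images, volumes and point clouds. In these the dimension $D$ is two or three, the number $N$ of support points is very large, and the measures may have edges, holes and isolated atoms.

\subsection{Computation}

A transport problem on $N$ points has $N^2$ variables, and general-purpose exact solvers take at least quadratic time. \citet{sszm} therefore proposed to draw $S\ll N$ independent points from each measure, to solve the small problem, and to average over $B$ repetitions. For a subset of $\RR^D$ of diameter one, their main result (Theorems 1--3 of their paper) bounds the expected error in $W_p$ by a constant times
\begin{equation}\label{eq:old}
 \left(\frac{C_{D,p}(N)}{\sqrt S}\right)^{1/p},\qquad
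 C_{D,p}(N)\asymp
 \begin{cases}1&\text{if }D<2p,\\ \log N&\text{if }D=2p,\\ N^{1/2-p/D}&\text{if }D>2p.\end{cases}
\end{equation}
They show that the power of $S$ is the right one for their scheme, and they ask whether a scheme adapted to the geometry of the ground space can do better.

Two kinds of improvement are known. Write $\alpha=\min(p,2)$. A finer analysis of i.i.d.\ sampling bounds the error in the cost $W_p^p$ by $S^{-1/2}+S^{-\alpha/D}$, up to a logarithm when $D=2\alpha$ \citep{chizat,mnw,hsm}. Quantization in place of sampling gives $S^{-1/D}$ \citep{beugnot,jp}. For $W_2^2$ in dimensions two and three, the better of these two guarantees is $S^{-1/2}$.

\subsection{Contribution}

We keep the black-box solver and the budget of $S$ points, and change only the way in which the points are drawn. The resulting scheme
\begin{enumerate}[a)]
\item needs one sort and one pass through each measure, and does not depend on $p$ or on the other measure;
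\item has error $\mathcal O(S^{-\alpha/D})$ in $W_p^p$, for every $N$ and without regularity assumptions (Theorem~\ref{thm:cost});
\item is optimal up to constants, both among approximations by $S$ atoms that are uniform in the second measure and among unbiased subsampling schemes (Theorem~\ref{thm:lower});
\item fluctuates on the scale $B^{-1/2}S^{-1/2-1/D}$ (Theorem~\ref{thm:conc}).
\end{enumerate}
The exponent in b) is larger than both known exponents whenever $p>1$ and $D<2\alpha$. For $p=2$ the guarantees for arbitrary measures compare as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & \multicolumn{2}{c}{error in $W_2^2$} & error in $W_2$\\
 & $D=2$ & $D=3$ & $D=2,3$\\
\hline
i.i.d.\ subsampling & $S^{-1/2}$ & $S^{-1/2}$ & $\min\{S^{-1/4},\,S^{-1/2}/W_2\}$\\
quantization & $S^{-1/2}$ & $S^{-1/3}$ & $S^{-1/D}$\\
this paper & $S^{-1}$ & $S^{-2/3}$ & $\min\{S^{-1/D},\,S^{-2/D}/W_2\}$\\
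\hline
\end{tabular}
\end{center}

\section{Problem and Algorithm}

\paragraph{Wasserstein Distance}
Let $\X\subset\RR^D$ consist of $N$ points. After a translation and a scaling by $\diam(\X)$ we may assume that $\X\subset K=[0,1]^D$. Undoing the scaling multiplies errors in $W_p^p$ by $\diam(\X)^p$. We write $\PP(A)$ for the Borel probability measures on $A$, and $\mu(f)=\int f\,d\mu$. For $p\ge1$ and $\mu,\nu\in\PP(K)$,
\[
 W_p^p(\mu,\nu)=\min_{\pi}\int|x-y|^p\,d\pi(x,y),
\]
where $|\cdot|$ is the Euclidean norm and $\pi$ ranges over the couplings of $\mu$ and $\nu$. The task is to approximate $W_p(\br,\bs)$ for given $\br,\bs\in\PP(\X)$. Throughout, $c$ and $C$ are positive constants that depend only on $D$ and $p$ and may change from line to line.

\paragraph{The Hilbert curve}
Call $[j2^{-lD},(j+1)2^{-lD}]$, $0\le j<2^{lD}$, a \emph{basic interval} of level $l$. The Hilbert curve is a continuous map $H:[0,1]\to K$ with two properties \citep[see][]{butz,heowen}. It maps the basic intervals of level $l$ onto the $2^{lD}$ distinct closed dyadic cubes of side $2^{-l}$. It maps neighbouring intervals of the same level to cubes with a common face. For $D=1$ it is the identity.

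A closed interval $I\subset[0,1]$ of length $|I|>0$ is covered by at most two neighbouring basic intervals of equal length less than $2^D|I|$. Up to its endpoints, it is also a countable union of non-overlapping basic intervals. Hence
\begin{equation}\label{eq:hilbert}
 \diam H(I)\le C|I|^{1/D},\qquad \vol H(I)=|I|,
\end{equation}
and the images of non-overlapping intervals meet in a null set. We fix a \emph{key} $\kappa(x)\in H^{-1}(x)$ for each $x\in\X$.

\subsection{Approximating the Wasserstein Distance}

Let $S\ge2(D+1)$ and $n=\lfloor S/(2(D+1))\rfloor$, so that $n\asymp S$. The subsample $\brh_S$ is built in two steps.

\paragraph{Stratification}
Partition $[0,1)$ into half-open intervals $U_x$ of length $r_x$, arranged by increasing key. Next, cut $[0,1)$ at the points
\[
 j/n\qquad\text{and}\qquad \br(\{x:\kappa(x)<j/n\}),\qquad j=1,\dots,n-1.
\]
These cuts produce fewer than $2n$ nonempty half-open intervals $J_i$. The $i$-th \emph{stratum} has mass $m_i=|J_i|$ and distribution $\br^i=m_i^{-1}\sum_x|J_i\cap U_x|\,\delta_x$, so that $\br=\sum_im_i\br^i$.

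Let $I_i$ be the smallest closed interval containing the keys of the atoms of $\br^i$. The $I_i$ do not overlap and have length at most $1/n$. Put $A_i=H(I_i)$ and $h_i=\diam A_i$. Then $\br^i\in\PP(A_i)$, and by \eqref{eq:hilbert}
\begin{equation}\label{eq:strata}
 m_i\le\frac1n,\qquad h_i^D\le C\vol(A_i)\le\frac Cn,\qquad \vol(A_i\cap A_j)=0\quad(i\ne j).
\end{equation}

\paragraph{Thinning}
Start from $\mu=\br^i$. As long as $\mu$ has more than $D+1$ atoms, use any fixed rule to choose $D+2$ of them and a nonzero signed measure $w$ on these with zero mass and zero first moment. Let $a,b>0$ be maximal such that $\mu+aw\ge0$ and $\mu-bw\ge0$. Replace $\mu$ by $\mu+aw$ with probability $b/(a+b)$, and by $\mu-bw$ otherwise.

Each step removes an atom, keeps the barycenter and has mean zero. The final probability measure $\brh^i$ therefore has at most $D+1$ atoms, all of them atoms of $\br^i$, and
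\begin{equation}\label{eq:thin}
 E\brh^i=\br^i,\qquad \brh^i(\ell)=\br^i(\ell)\quad\text{for every affine function }\ell.
\end{equation}
We thin the strata independently and set $\brh_S=\sum_im_i\brh^i$. This is a probability measure on at most $S$ points of $\X$, with $E\brh_S=\br$.

\begin{algorithm}[H]
\caption{Stratified approximation of $W_p(\br,\bs)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\br,\bs\in\PP(\X)$, budget $S\ge2(D+1)$, number of runs $B$
\STATE Sort $\X$ by key, and stratify $\br$ and $\bs$
\FOR{$b=1,\dots,B$}
\STATE Thin all strata independently to obtain $\brh_S$ and $\bsh_S$
\STATE $T_b\gets W_p^p(\brh_S,\bsh_S)$, computed by any exact solver
\ENDFOR
\STATE \textbf{Return:} $\hat T=B^{-1}\sum_bT_b$ and $\hat W=\hat T^{1/p}$
\end{algorithmic}
\end{algorithm}

Given the keys, and for $S\le N$, sorting takes $\mathcal O(N\log N)$ arithmetic operations and each run of the thinning takes $\mathcal O(N)$. The keys depend only on $\X$. The cost of computing them is included in Corollary~\ref{cor:time}.

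\section{Theoretical results}

Let $\F$ be the set of convex $1$-Lipschitz functions $f:\RR^D\to\RR$ with $f(0)=0$. We measure the quality of a subsample by
\[
 \Delta(\mu,\mu')=\sup_{f\in\F}|\mu(f)-\mu'(f)|.
\]
We first bound $\Delta(\brh_S,\br)$ and deduce error bounds for Algorithm~\ref{alg}. We then prove that they are optimal, and finally turn to deviations.

\paragraph{Related work}
The reduction of transport costs to convex test functions, and the use of the entropy bound of \citet{bronshtein} for them, come from the analysis of i.i.d.\ samples by \citet{chizat}, \citet{mnw} and \citet{hsm}. For $D>2\alpha$ those papers already give the rate $S^{-\alpha/D}$. \citet{kw} determine, up to logarithms, how the i.i.d.\ rates depend on the size of $W_p$. The rate $S^{-1/D}$ for $W_p$ itself, and with it the case $p=1$, is the classical rate of quantization. \citet{beugnot} use quantization as a front end for exact solvers.

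The closest result to ours is due to \citet{jp}. They prove that rounding to a grid of $S$ points changes $W_2^2$ by $\mathcal O(S^{-(1+\beta)/D})$, $0<\beta<1$, if both measures have $\beta$-H\"older densities that are bounded above and below on the cube. Without this assumption their bound is $S^{-1/D}$. \citet{en} obtain second-order estimates by quantizing an optimal plan, which is not available before the problem is solved. For convex integrands, quadrature error $S^{-2/D}$ is known for Lebesgue measure on the cube \citep{knp}; see also \citet{lmp} for $D=1$. Theorem~\ref{thm:convex} gives this rate for every measure.

Both steps of our construction are standard tools. Stratification along a Hilbert curve is used by \citet{gc} and \citet{heowen}. The thinning step is Carath\'eodory's elimination, randomized as in the cube method of \citet{dt}. Our contribution is the error analysis.

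\subsection{Expected absolute error}

\begin{thm}\label{thm:convex}
For every $D\ge1$, every finite $\X\subset K$, every $\br\in\PP(\X)$ and every $S\ge2(D+1)$,
\[
 E\,\Delta(\brh_S,\br)\le CS^{-2/D}.
\]
If $D\le2$, then $\Delta(\brh_S,\br)\le CS^{-2/D}$ for every outcome. In all dimensions, $W_p(\brh_S,\br)\le CS^{-1/D}$ for every outcome.
\end{thm}

\begin{rem}
The proof is in the appendix. For $D\le2$ it uses only the second property in \eqref{eq:thin}, and for $D\ge3$ only the first. For $D\ge3$ one may therefore replace the thinning by a single draw from each stratum.
\end{rem}

The link to transport costs is the following form of the duality argument of \citet{chizat} and \citet{hsm}. It is also proved in the appendix.

\begin{lem}\label{lem:dual}
For all $\mu,\mu',\nu\in\PP(K)$ we have
$|W_p^p(\mu,\nu)-W_p^p(\mu',\nu)|\le C\Delta(\mu,\mu')^{\alpha/2}$.
\end{lem}

Our main result follows.

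\begin{thm}\label{thm:cost}
Let $D\ge1$, $p\ge1$ and $\alpha=\min(p,2)$. For every finite $\X\subset K$ and all $\br,\bs\in\PP(\X)$,
\begin{equation}\label{eq:uniform}
 E\Big[\sup_{\nu\in\PP(K)}\big|W_p^p(\brh_S,\nu)-W_p^p(\br,\nu)\big|\Big]\le CS^{-\alpha/D}.
\end{equation}
For every $B\ge1$ the output of Algorithm~\ref{alg} satisfies
\begin{align}
 E\big|\hat T-W_p^p(\br,\bs)\big|&\le CS^{-\alpha/D},\label{eq:cost}\\
 E\big|\hat W-W_p(\br,\bs)\big|&\le C\min\big\{S^{-1/D},\ W_p(\br,\bs)^{1-p}S^{-\alpha/D}\big\},\label{eq:dist}
\end{align}
where the second term of the minimum is omitted if $\br=\bs$. If $D\le2$, all three bounds hold for every outcome.
\end{thm}

\begin{proof}
Lemma~\ref{lem:dual}, Jensen's inequality and Theorem~\ref{thm:convex} give \eqref{eq:uniform}. Applying the lemma to each argument in turn gives
\[
 |T_b-W_p^p(\br,\bs)|\le C\Delta(\brh_S,\br)^{\alpha/2}+C\Delta(\bsh_S,\bs)^{\alpha/2},
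\]
and hence \eqref{eq:cost}. By the triangle inequality every $T_b^{1/p}$ is within $CS^{-1/D}$ of $W_p(\br,\bs)$, and so is their power mean $\hat W$. The other bound in \eqref{eq:dist} follows from \eqref{eq:cost}, because $|u-v|\le v^{1-p}|u^p-v^p|$ for $u\ge0$ and $v>0$. For $D\le2$ no expectations need to be taken.
\end{proof}

Up to constants, \eqref{eq:dist} is at most \eqref{eq:old} for all $D$, all $p$ and all $S\le N$. By \eqref{eq:uniform}, a single subsample of $\br$ can be stored and compared with any number of measures, even with measures chosen after the subsample has been seen.

\paragraph{Optimality}
The next theorem shows that no other choice of $S$ points and weights has a better rate, whatever its computational cost.

\begin{thm}\label{thm:lower}
For all $D,p,S\ge1$ there are a set $\X\subset K$ of at most $CS$ points and measures $\br,\bs_+,\bs_-\in\PP(\X)$ such that every $\mu\in\PP(K)$ with at most $S$ atoms satisfies
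\[
 W_1(\mu,\br)\ge cS^{-1/D},\qquad
 \sum_{\pm}\big[W_p^p(\mu,\bs_\pm)-W_p^p(\br,\bs_\pm)\big]\ge cS^{-\alpha/D}.
\]
\end{thm}

Thus \eqref{eq:uniform} cannot be improved. Now consider any scheme that replaces each measure, separately and independently, by an unbiased random probability measure with at most $S$ atoms. This covers i.i.d.\ sampling as well as Algorithm~\ref{alg}. Since $W_p^p$ is convex in each argument,
\[
 EW_p^p(\brh,\bsh)\ge EW_p^p(\brh,\bs).
\]
On one of the pairs $(\br,\bs_\pm)$ the estimated cost therefore has bias at least $cS^{-\alpha/D}$, for every $B$. For $\bs=\br$ we get in the same way $EW_p(\brh,\bsh)\ge EW_1(\brh,\br)\ge cS^{-1/D}$. So \eqref{eq:cost} and the worst case of \eqref{eq:dist} are optimal in this class.

\paragraph{Running time}
We count arithmetic operations and draws of a sample at unit cost.

\begin{cor}\label{cor:time}
Let $D\in\{2,3\}$ and $0<\epsilon<1/2$. The cost $W_2^2$ can be approximated with expected absolute error at most $\epsilon$
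\begin{enumerate}[a)]
\item in time $\mathcal O(N\log(N/\epsilon))+\epsilon^{-D-o(1)}$, for two given measures on $N$ points of $K$;
\item in time $\epsilon^{-D-o(1)}$, for two arbitrary measures in $\PP(K)$ that are accessible through i.i.d.\ samples.
\end{enumerate}
\end{cor}

\begin{proof}
It suffices to reach error $C\epsilon$. For a), let $l=\lceil\log_2(1/\epsilon)\rceil$. Move each point to the point $H(j2^{-lD})$ at which the curve enters its dyadic cube of level $l$. This takes $\mathcal O(l)$ operations per point \citep{butz}, supplies the keys, and changes $W_2^2$ by $\mathcal O(\epsilon)$. Subsample with $S\asymp\epsilon^{-D/2}$. Then round the weights to multiples of $1/\lceil S/\epsilon\rceil$, keeping total mass one, and round the costs to multiples of $\epsilon$. By \eqref{eq:cost} the total expected error is $\mathcal O(\epsilon)$.

After scaling, what remains is a minimum-cost flow problem with at most $S^2$ arcs and polynomially bounded integer data. Such a problem can be solved exactly in time $S^{2+o(1)}$ \citep{brand}.

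For b), apply a) to empirical measures of size $N=\lceil\epsilon^{-2}\rceil$. For $D\le3$ their cost differs from the true cost by $\mathcal O(N^{-1/2})$ in expected absolute value \citep[Theorem~2]{chizat}.
\end{proof}

In setting b), \citet{jp} obtain $\epsilon^{-3-o(1)}$ for $D=2$ and $\epsilon^{-4-o(1)}$ for $D=3$. They reach the exponent $2$ in the plane under the density assumption above, with $\beta>1/2$. This exponent cannot be lowered. Indeed, for $\mu$ supported on $0$ and a unit vector, estimating $W_2^2(\mu,\delta_0)$ means estimating the bias of a coin, which takes $\Omega(\epsilon^{-2})$ samples.

\subsection{Concentration bounds}

\begin{thm}\label{thm:conc}
For every $z\ge0$ the output of Algorithm~\ref{alg} satisfies
\[
 P\Big[\big|\hat T-W_p^p(\br,\bs)\big|\ge z+CS^{-\alpha/D}\Big]\le2\exp\big(-cBS^{1+2/D}z^2\big).
\]
Moreover, $E|\hat T-W_p^p(\br,\bs)|^2\le CS^{-2\alpha/D}$.
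\end{thm}

For $D\ge3$ the fluctuations are of smaller order than the worst-case bias already when $B=1$.

\section{Examples}

The following computations show that the earlier schemes do not attain \eqref{eq:cost} in general, however they are analysed. We take $p=2$ and write $e_1,\dots,e_D$ for the unit vectors.

\paragraph{I.i.d.\ sampling}
Let $\br=\bs=(\delta_0+\delta_{e_1})/2$. The cost between two i.i.d.\ subsamples is the absolute difference of two binomial proportions. Its mean is of order $S^{-1/2}$, and averaging over repetitions does not change this.

\paragraph{Rounding to a grid}
Let $\br=\delta_0$ and $\bs=\delta_{e_1}$. Moving both atoms to the centers of their cells in a regular grid with $S$ cells changes the cost by an amount of order $S^{-1/D}$.

\paragraph{Optimal quantization}
Let $D=3$, $S=L^2\ge4$ and $\eta=1/(2L)$. Let $\br$ be uniform on the $2S$ points
\[
 \{0,1/L,\dots,(L-1)/L\}^2\times\{0,\eta\},
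\]
and let $\bs=(\delta_0+\delta_{e_3})/2$. In a cluster of $j$ of these points, the squared distances to the mean sum to at least $(j-1)\eta^2/2$. Equality holds only for singletons and vertical pairs. The optimal $S$-means quantizer $\tilde\br$ therefore replaces each vertical pair by its midpoint, while $\bs$ is its own quantizer. Expanding the square gives
\[
 W_2^2(\tilde\br,\bs)-W_2^2(\br,\bs)=\eta/2-\eta^2/4\asymp S^{-1/2},
\]
whereas \eqref{eq:cost} guarantees $S^{-2/3}$.

\section{Discussion}

When the constraint is the size of the problem passed to the solver, the Monte Carlo rate $S^{-1/2}$ is not a barrier. The optimal rate is $S^{-\min(p,2)/D}$ in every dimension. This answers the question of \citet{sszm} for Euclidean ground spaces. We make no claim about the general metric spaces that their first theorem also covers.

Some questions remain open. We have not tracked the constants and have run no simulations, so the gain at moderate $S$ is still to be measured. For $p>2$ we do not claim that the factor $W_p^{1-p}$ in \eqref{eq:dist} is sharp; for i.i.d.\ samples in high dimension it is not \citep{kw}. Finally, Theorem~\ref{thm:lower} does not apply to methods that compress the two measures jointly.

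\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

We use two elementary facts repeatedly. If a convex function has oscillation at most $\omega$ on a closed ball of radius $s$, then its subgradients at the center have norm at most $\omega/s$. A convex $\Lambda$-Lipschitz function $\phi$ on a convex set $G$ has the convex $\Lambda$-Lipschitz extension $x\mapsto\inf_{y\in G}\{\phi(y)+\Lambda|x-y|\}$ to $\RR^D$.

\subsection{Proof of Theorem~\ref{thm:convex} for $D\le2$}

In any dimension, coupling $\brh^i$ with $\br^i$ for each $i$ gives $W_p(\brh_S,\br)\le\max_ih_i\le Cn^{-1/D}$. It remains to bound $\Delta$.

\paragraph{Proof strategy}
The error on a stratum is controlled by the integral of $\tr\nabla^2f$ over that same stratum. These integrals have a bounded sum because $f$ is convex and Lipschitz. By mollification it suffices to treat smooth convex $1$-Lipschitz $f$. By \eqref{eq:strata} and \eqref{eq:thin},
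\begin{equation}\label{eq:affine}
 |\brh_S(f)-\br(f)|\le\frac2n\sum_i\inf_{\ell\text{ affine}}\ \sup_{A_i}|f-\ell|.
\end{equation}
If $D=1$, the $i$-th summand is at most $n^{-1}\int_{A_i}f''$. Since $\int_0^1f''\le2$, we get $\Delta(\brh_S,\br)\le4/n^2$. For $D=2$ we use the following lemma.

\begin{lem}\label{lem:plane}
Let $D=2$, let $f$ be smooth and convex, and let $I\subset[0,1]$ be a closed interval. There is an affine function $\ell$ with $\sup_{H(I)}|f-\ell|\le C\int_{H(I)}\tr\nabla^2f$.
\end{lem}

\begin{proof}
On $[0,1]$ we have $\sup|u|\le\int(|u|+|u'|)$. Applying this in both variables gives, on the unit square,
\[
 \sup|u|\le\int\big(|u|+|\partial_1u|+|\partial_2u|+|\partial_1\partial_2u|\big).
\]
Take $u=f-\ell$, with $\ell$ chosen so that $u$ and $\nabla u$ have mean zero. The $L^1$ Poincar\'e inequality bounds the right-hand side by $C\int\|\nabla^2f\|\le C\int\tr\nabla^2f$. In two dimensions the resulting estimate is invariant under dilations. So for every square, and every rectangle $R$ with side ratio $2$, there is an affine $\ell_R$ with
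\begin{equation}\label{eq:rect}
 \sup_R|f-\ell_R|\le\omega(R):=C\int_R\tr\nabla^2f.
\end{equation}

We may assume $|I|>0$. Let $I^0$ be a longest basic interval in $I$. Then $|I|<8|I^0|$. Given $I^{j-1}$, let $I^j$ be the longest basic interval in $I$ that starts at the right endpoint of $I^{j-1}$ and is not longer than $I^{j-1}$. Stop if the right endpoint of $I$ is reached. This is a greedy expansion in base $4$. Hence each length occurs at most seven times, and the $I^j$ cover the part of the interior of $I$ to the right of $I^0$.

Let $Q_j=H(I^j)$, a square of side $\sigma_j$. For $j\ge1$ let $Q_j'\subset Q_{j-1}$ be the image of the basic interval of length $|I^j|$ that immediately precedes $I^j$. Then $R_j=Q_j\cup Q_j'$ is a rectangle with side ratio $2$. Put $R_0=Q_0$. Since $Q_j'\subset R_j\cap R_{j-1}$, \eqref{eq:rect} gives
\[
 |\ell_{R_j}-\ell_{R_{j-1}}|\le\omega(R_j)+\omega(R_{j-1})\qquad\text{on }Q_j'.
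\]
A point $x\in Q_k$ with $k\ge j$ lies within distance $\sqrt2\sum_{i\ge j}\sigma_i\le C\sigma_j$ of the square $Q_j'$, which has side $\sigma_j$. As $\ell_{R_j}-\ell_{R_{j-1}}$ is affine, the last bound also holds at $x$, up to a constant factor. Summing over $j\le k$ and using $R_j\subset Q_j\cup Q_{j-1}$, we obtain
\[
 |f(x)-\ell_{R_0}(x)|\le C\sum_j\omega(R_j)\le C\int_{H(I)}\tr\nabla^2f.
\]
The same argument applies to the left of $I^0$, with the same $\ell_{R_0}$. The endpoints of $I$ follow by continuity.
\end{proof}

The sets $A_i$ overlap in null sets, and $\int_K\tr\nabla^2f\le4$ by the divergence theorem. Thus \eqref{eq:affine} and Lemma~\ref{lem:plane} give $\Delta(\brh_S,\br)\le C/n$ for $D=2$. \qed

\subsection{Proof of Theorem~\ref{thm:convex} for $D\ge3$}

\paragraph{Proof strategy}
The error of a stratified sample depends only on the oscillation of the test function within the strata. We therefore use chaining in the seminorm
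\[
 \|u\|_*=\Big(\frac1n\sum_i(\osc_{A_i}u)^2\Big)^{1/2},\qquad \osc_Au=\sup_Au-\inf_Au.
\]
The uniform entropy of $\F$ is too large for this when $D\le4$, and we improve on it as follows. If two convex functions are uniformly close, their difference has a small gradient outside a set where they bend sharply. That set is covered by few convex pieces on which the functions are almost affine, so a finer net on it is cheap.

We use three classical results.
\begin{itemize}
\item \citet{bronshtein}: for $0<\eta\le1$, the convex $\Lambda$-Lipschitz functions on a cube that are bounded in absolute value by $\Lambda$ can be partitioned into at most $\exp(C'\eta^{-D/2})$ classes of uniform diameter at most $\eta$. Here $C'$ depends only on $D$, $\Lambda$ and the cube.
\item John's theorem: for every convex body $M=-M$ there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset M\subset\sqrt D\,\mathcal E$. In particular, the polar body satisfies $\vol(M)\vol(M^\circ)\ge c$.
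\item The Rogers--Shephard inequality: $\vol(P-P)\le\binom{2D}D\vol(P)$ for compact convex $P$.
\end{itemize}
For the last two see \citet{schneider}.

\paragraph{Where a convex function bends}
Fix $f_0\in\F$ and $0<\delta\le1$, and put $g=f_0+|\cdot|^2/2$. For $x\in\RR^D$ let
\[
 M(x)=\{v:\ g(x+v)+g(x-v)-2g(x)\le\delta\}.
\]
This is a symmetric convex body. It lies in the closed unit ball, because the second difference is at least $|v|^2$. In particular $x+M(x)\subset K':=[-1,2]^D$ for $x\in K$. Let $\rho(x)>0$ be the radius of the largest centered ball in $M(x)$. The sets $\{\rho\ge t\}$ are closed, so $\rho$ is measurable. Let $\ell_x$ be a supporting affine function of $g$ at $x$. By convexity,
\begin{equation}\label{eq:flat}
 0\le g-\ell_x\le\theta\delta\qquad\text{on }x+\theta M(x),\quad0\le\theta\le1.
\end{equation}

The sets $x+M(x)$ are a version for functions of the regions of \citet{macbeath}, and Step~1 below is the usual covering argument for them \citep{elr}. Counting pieces through a volume product is an idea from polytope approximation \citep{afm}. The change of variables in Step~3 is that of \citet{minty}.

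\begin{lem}\label{lem:bend}
For $t>0$ let $V_t=\{x\in K:\rho(x)<t\}$.
\begin{enumerate}[(a)]
\item $\vol(V_t)\le Ct^2/\delta$.
\item $V_t$ is covered by at most $Ct\,\delta^{-(D+1)/2}$ sets $x_j+\frac12M(x_j)$ with $x_j\in K$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\sigma=t\sqrt D$. The convex hull of the vectors $\pm\sigma e_l$ contains the ball of radius $t$. So for $x\in V_t$ we have $\sigma e_l\notin M(x)$ for some $l$. For a $1$-Lipschitz function $\phi$ on $\RR$,
\[
 \int_0^1[\phi(s+\sigma)+\phi(s-\sigma)-2\phi(s)]\,ds
 =\Big(\int_{1-\sigma}^1-\int_{-\sigma}^0\Big)[\phi(s+\sigma)-\phi(s)]\,ds\le2\sigma^2.
\]
The nonnegative function $g(x+\sigma e_l)+g(x-\sigma e_l)-2g(x)$ therefore has integral at most $3\sigma^2$ over $K$. Markov's inequality and a sum over $l$ give (a).

(b) \emph{Step 1: reduction to an integral.}
Let $z\in x+\theta M(x)$ with $\theta<1/2$, and let $v\in(\frac12-\theta)M(x)$. By \eqref{eq:flat}, $g-\ell_x$ is at most $\delta/2$ at $z\pm v$ and is nonnegative at $z$. Hence $M(z)\supset(\frac12-\theta)M(x)$. For $\theta=1/10$ this gives $M(z)\supset\frac25M(x)$, and so $x\in z+\frac14M(z)$. Exchanging the roles of $x$ and $z$, we conclude that
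\begin{equation}\label{eq:engulf}
 \tfrac14M(x)\subset M(z)\subset4M(x)\qquad\text{for }z\in x+\tfrac1{10}M(x).
\end{equation}
Suppose that $x_1,\dots,x_m\in V_t$ and that the sets $x_j+\frac1{40}M(x_j)$ are disjoint. By \eqref{eq:engulf} they lie in $V'=\{z\in K':\rho(z)<4t\}$, and
\begin{equation}\label{eq:count}
 m\le160^D\int_{V'}\frac{dz}{\vol M(z)}.
\end{equation}
Steps 2 and 3 bound this integral by $Ct\delta^{-(D+1)/2}$. We may then take a maximal such family. For $x\in V_t$, the set $x+\frac1{40}M(x)$ meets some $x_j+\frac1{40}M(x_j)$. Applying \eqref{eq:engulf} twice at a common point gives $M(x)\subset16M(x_j)$. Thus $x\in x_j+\frac{17}{40}M(x_j)$, as required.

\emph{Step 2: passing to approximate subgradients.}
Let
\[
 P(z)=\{y:\ g(x)\ge g(z)+\scp y{x-z}-\delta\ \text{ for all }x\in\RR^D\}.
\]
This set is closed and convex. Testing with $|x-z|=1$ shows that $|y|\le C$ whenever $y\in P(z)$ and $z\in K'$.

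Let $v\in\partial M(z)$ and $y_0=\nabla\ell_z\in P(z)$. The values of $g-\ell_z$ at $z\pm v$ sum to $\delta$. After a change of sign we may assume that $(g-\ell_z)(z+v)\ge\delta/2$. For a subgradient $y_1$ of $g$ at $z+v$ we then have $\gamma:=\scp{y_1-y_0}v\ge\delta/2$, and for all $x$
\[
 g(x)\ge g(z+v)+\scp{y_1}{x-z-v}\ge g(z)+\scp{y_1}{x-z}-\gamma.
\]
A convex combination of this inequality and $g\ge\ell_z$ shows that $y=y_0+\frac\delta{2\gamma}(y_1-y_0)$ lies in $P(z)$. Also $\scp{y-y_0}v=\delta/2$. So the support function of the symmetric set $P(z)-P(z)$ is at least $\delta/2$ on $\partial M(z)$, which means that
\[
 P(z)-P(z)\supset\tfrac\delta2M(z)^\circ.
\]
We apply the Rogers--Shephard inequality and John's theorem. For $z\in V'$ we may also choose $v\in\partial M(z)$ with $|v|<4t$. This yields
\begin{equation}\label{eq:P}
 \frac1{\vol M(z)}\le C\delta^{-D}\vol P(z),\qquad \diam P(z)\ge\frac\delta{8t}\qquad(z\in V').
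\end{equation}

\emph{Step 3: integration.}
For $w\in\RR^D$ let $\Omega_w=\{z\in K':w-z\in P(z)\}$. This compact set is empty unless $|w|\le C$. By Fubini's theorem,
\[
 \int_{V'}\vol P(z)\,dz=\int\vol(\Omega_w\cap V')\,dw.
\]
Adding the defining inequalities of $P(z)$ and $P(z')$ gives
\begin{equation}\label{eq:mono}
 \scp{y-y'}{z'-z}\le2\delta\qquad\text{for }y\in P(z),\ y'\in P(z').
\end{equation}
With $y=w-z$ and $y'=w-z'$ we see that $\diam\Omega_w\le\sqrt{2\delta}$.

Now let $z\in\Omega_w\cap V'$. By \eqref{eq:P} there is a vector $b$ with $|b|\ge\delta/(16t)$ and $w-z+b\in P(z)$. For every $z'\in\Omega_w$, \eqref{eq:mono} gives $\scp b{z'-z}+|z'-z|^2\le2\delta$, and hence
\[
 \scp{b/|b|}{z'-z}\le32t.
\]
So $z$ lies within distance $32t$ of the boundary of the convex hull $\Gamma$ of $\Omega_w$.

If $\Gamma$ has no interior, it is a null set. Otherwise we use that the surface area of convex bodies is monotone under inclusion. It follows that $\Gamma$ and its inner parallel bodies have surface area at most $C\delta^{(D-1)/2}$. By the coarea formula,
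\[
 \vol(\Omega_w\cap V')\le Ct\,\delta^{(D-1)/2}.
\]
Integrating over $|w|\le C$ and using \eqref{eq:P}, we bound the integral in \eqref{eq:count} by $Ct\delta^{-(D+1)/2}$.
\end{proof}

\paragraph{Entropy in the stratified seminorm}
The next lemma gains a factor $(k/n)^{2/D^2}$ over Bronshtein's bound. The measure $\br$ enters only through \eqref{eq:strata}. Trading an arbitrary measure for Lebesgue measure through an adapted partition goes back to \citet{bs}.

\begin{lem}\label{lem:entropy}
Let $D\ge3$ and $1\le k\le n$. Then $\F$ can be partitioned into at most $e^{Ck}$ classes of $\|\cdot\|_*$-diameter at most $Ck^{-2/D}(k/n)^{2/D^2}$.
\end{lem}

\begin{proof}
Put
\[
 \delta=k^{-2/D},\qquad\tau=(k/n)^{1/D},\qquad t=\tau\sqrt\delta,\qquad\lambda=\tau^{2/D}\le1.
\]
The required diameter is $C\lambda\delta$. By Bronshtein's theorem, $\F$ splits into at most $e^{Ck}$ classes of uniform diameter at most $\delta$ on $K'$. Fix one class and a member $f_0$ of it, and define $g$, $M$, $\rho$, $\ell_x$ and $V_t$ as above. For $f$ in the class and $x\in K$, \eqref{eq:flat} shows that
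\begin{equation}\label{eq:fx}
 f^x:=f+|\cdot|^2/2-\ell_x\quad\text{is convex, with values in }[-\delta,2\delta]\text{ on }x+M(x).
\end{equation}

\emph{Refining the class on $V_t$.}
Take $x_1,\dots,x_m$ from Lemma~\ref{lem:bend}(b), so that $m\le C\tau k$. Fix $j$. By John's theorem there is an invertible linear map $L$ such that $G=L^{-1}M(x_j)$ lies between the centered balls of radii $1$ and $\sqrt D$. The convex function $v\mapsto\delta^{-1}f^{x_j}(x_j+Lv)$ takes values in $[-1,2]$ on $G$. It is therefore $6$-Lipschitz on $\frac12G$. Extend it from $\frac12G$ to $[-\sqrt D,\sqrt D]^D$ and apply Bronshtein's theorem with $\eta=\lambda$. This splits the class into at most $\exp(C\lambda^{-D/2})=\exp(C/\tau)$ parts of uniform diameter at most $\lambda\delta$ on $x_j+\frac12M(x_j)$.

The common refinement over all $j$ has at most $\exp(Cm/\tau)\le e^{Ck}$ parts. Let $f$ and $\tilde f$ lie in the same part, and put $u=f-\tilde f$. It remains to show that $\|u\|_*\le C\lambda\delta$. If $A_i\subset V_t$, then $\osc_{A_i}u\le2\lambda\delta$ by construction.

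\emph{The remaining strata.}
Let $a,x\in K$. We claim that
\[
 |u(x)-u(a)|\le12\,\delta\,|x-a|/\rho(a).
\]
If $|x-a|>\rho(a)/2$, this follows from $|u|\le\delta$. Otherwise write $u=f^a-\tilde f^a$. By \eqref{eq:fx}, both terms are $6\delta/\rho(a)$-Lipschitz on the ball of radius $\rho(a)/2$ around $a$, which proves the claim.

Hence $\osc_{A_i}u\le24\delta h_i/\rho(a)$ for every $a\in A_i$. If $A_i\not\subset V_t$, then some point of $A_i$ has $\rho\ge t$, so we may replace $\rho(a)$ by $\max(\rho(a),t)$ in this bound. We raise it to the power $D$, average over $a\in A_i$, and use $h_i^D\le C\vol(A_i)$:
\[
 (\osc_{A_i}u)^D\le C\delta^D\int_{A_i}\max(\rho,t)^{-D}.
\]
This is also true if $\vol(A_i)=0$, since then $h_i=0$. By Lemma~\ref{lem:bend}(a) and because $D\ge3$,
\[
 \int_K\max(\rho,t)^{-D}=D\int_t^\infty s^{-D-1}\vol(V_s)\,ds\le\frac{Ct^{2-D}}\delta=C\tau^{2-D}k=Cn\lambda^D.
\]
The sets $A_i$ overlap in null sets, so
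\[
 \frac1n\sum_{i:\,A_i\not\subset V_t}(\osc_{A_i}u)^D\le C(\lambda\delta)^D.
\]
As there are fewer than $2n$ strata, H\"older's inequality now gives $\|u\|_*\le C\lambda\delta$.
\end{proof}

\paragraph{Chaining}
Let $Z(u)=\brh_S(u)-\br(u)=\sum_im_i[\brh^i(u)-\br^i(u)]$. The summands are independent and centered, and the $i$-th takes values in an interval of length at most $n^{-1}\osc_{A_i}u$. The Cauchy--Schwarz inequality and Hoeffding's lemma give
\[
 |Z(u)|\le\sqrt2\,\|u\|_*,\qquad Ee^{\theta Z(u)}\le\exp\Big(\frac{\theta^2\|u\|_*^2}{8n}\Big)\quad(\theta\in\RR).
\]
For a family $\mathcal U$ of at most $e^{Ck}$ functions, $k\ge1$, it follows that
\begin{equation}\label{eq:max}
 E\max_{u\in\mathcal U}|Z(u)|\le C\sqrt{k/n}\,\max_{u\in\mathcal U}\|u\|_*.
\end{equation}
Let $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$ apply Lemma~\ref{lem:entropy} with $k=2^j$, and choose one representative in each class. Let $\pi_jf$ be the representative of the class of $f$. Then
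\[
 Z(f)=Z(\pi_0f)+\sum_{j=1}^JZ(\pi_jf-\pi_{j-1}f)+Z(f-\pi_Jf).
\]
Every $f\in\F$ has $\|f\|_*\le\sqrt2\max_ih_i\le Cn^{-1/D}$. By \eqref{eq:max}, the expected supremum of $|Z(\pi_0f)|$ is at most $Cn^{-1/2-1/D}\le Cn^{-2/D}$. The last term is at most $\sqrt2\|f-\pi_Jf\|_*\le Cn^{-2/D}$ in absolute value.

With $k=2^j$, the difference $\pi_jf-\pi_{j-1}f$ ranges over at most $e^{Ck}$ functions, each of seminorm at most $Ck^{-2/D}(k/n)^{2/D^2}$. By \eqref{eq:max} it contributes at most
\[
 C\Big(\frac kn\Big)^{1/2}k^{-2/D}\Big(\frac kn\Big)^{2/D^2}
 =Cn^{-2/D}\Big(\frac{2^j}n\Big)^{(D-2)^2/(2D^2)}.
\]
The last exponent is positive, so the sum over $j\le J$ is at most $Cn^{-2/D}$. Hence $E\sup_{f\in\F}|Z(f)|\le Cn^{-2/D}$, which completes the proof of Theorem~\ref{thm:convex}. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

For a continuous cost $q$ on $K\times K$, Kantorovich duality \citep[Theorem~5.10]{villani} expresses the optimal cost as
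\begin{equation}\label{eq:duality}
 T_q(\mu,\nu)=\sup_{\psi\text{ continuous}}\{\mu(\psi^q)+\nu(\psi)\},\qquad
 \psi^q(x)=\min_{y\in K}\{q(x,y)-\psi(y)\}.
\end{equation}
Suppose that $q$ is twice continuously differentiable in $x$, with gradient and Hessian bounded in norm by $\Lambda$. Then $\Lambda|x|^2/2$ and $\Lambda|x|^2/2-\psi^q(x)$ are both convex and $C\Lambda$-Lipschitz on $K$, the latter as a maximum of such functions. Their difference is $\psi^q$, so
\[
 |T_q(\mu,\nu)-T_q(\mu',\nu)|\le\sup_\psi|\mu(\psi^q)-\mu'(\psi^q)|\le C\Lambda\,\Delta(\mu,\mu').
\]
For $p\ge2$ this applies to $q=|x-y|^p$ with $\Lambda=C$.

For $p<2$ and $\eta>0$ take $q=(|x-y|^2+\eta^2)^{p/2}$. Then $0\le q-|x-y|^p\le\eta^p$, and we may take $\Lambda=C\eta^{p-2}$. Thus
\[
 |W_p^p(\mu,\nu)-W_p^p(\mu',\nu)|\le\eta^p+C\eta^{p-2}\Delta(\mu,\mu').
\]
Letting $\eta^2$ decrease to $\Delta(\mu,\mu')$ proves the lemma. \qed

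\subsection{Proof of Theorem~\ref{thm:lower}}

We combine the usual packing bound with the translation example of \citet{mnw}. Let $L=\lceil(2S)^{1/D}\rceil$ and $\eta=1/(3L)$. Let $\br$ be uniform on a grid of $L^D\ge2S$ points with spacing $\eta$ in $[\frac13,\frac23]^D$. An atom of $\mu$ is closer than $\eta/2$ to at most one grid point. So at least half of the mass of $\br$ is at distance at least $\eta/2$ from the support of $\mu$, and $W_1(\mu,\br)\ge\eta/4$. For $p\le2$ we take $\bs_\pm=\br$ and use $W_p\ge W_1$.

For $p>2$ let $\bs_\pm$ be the translate of $\br$ by $\pm z$, where $z=e_1/3$. Then $W_p^p(\br,\bs_\pm)\le|z|^p$. Convexity of $s\mapsto s^{p/2}$ gives
\[
 |v\pm z|^p\ge|z|^p+\tfrac p2|z|^{p-2}\big(|v|^2\pm2\scp zv\big).
\]
Apply this to $v=y-x$, where $(x,y)$ follows any coupling of $\mu$ and $\br$. The mean of $v$ does not depend on the coupling, so the linear terms cancel in the sum over the two signs. We obtain
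\[
 \sum_\pm\big[W_p^p(\mu,\bs_\pm)-W_p^p(\br,\bs_\pm)\big]\ge p|z|^{p-2}W_2^2(\mu,\br)\ge c\eta^2.
\]
In both cases $\X$ is the union of the supports of $\br$, $\bs_+$ and $\bs_-$. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}

For $q=|x-y|^p$ the functions $\psi^q$ in \eqref{eq:duality} are $C$-Lipschitz on $K$. Changing the outcome of the thinning in one stratum of one run therefore changes $\hat T$ by at most $Cm_ih_i/B\le CS^{-1-1/D}/B$. There are fewer than $4nB$ such outcomes, and they are independent. The bounded differences inequality \citep{mcdiarmid} gives
\[
 P\big[|\hat T-E\hat T|\ge z\big]\le2\exp\big(-cBS^{1+2/D}z^2\big).
\]
Together with \eqref{eq:cost}, this proves the deviation bound.

Integrating the tail shows that $\hat T$ has variance at most $CS^{-1-2/D}$. For $D\ge2$ this is at most $CS^{-2\alpha/D}$, and the squared bias obeys the same bound by \eqref{eq:cost}. For $D=1$ the bound \eqref{eq:cost} holds for every outcome and may be squared. \qed

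\end{document}
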